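\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{hyp}[thm]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\mathrm{Re}\,}
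\newcommand{\ntl}{\,\mathrm{U}}
\newcommand{\run}{\mathfrak{r}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\st}[1]{\mathtt{#1}}
\newcommand{\Prob}{\textsc{CSL-Prob}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title[Conditional Lower Bounds for CSL on Quantum CTMCs]
{Conditional Lower Bounds for Checking Continuous Stochastic Logic
on Quantum Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{model checking, quantum computing, fine-grained complexity}

\begin{abstract}
Xu, Mei, Guan, Deng and Yu compute the probability of a $K$-phase until formula
on a quantum continuous-time Markov chain with $n$ classical states and Hilbert
space dimension $d$ in time $K(nd)^6$, up to factors that depend on the accuracy.
We study how far this can be lowered by algorithms that are polynomial in the
number of bits of accuracy.
Unless exhaustive search for branching-program satisfiability can be beaten by an
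exponential factor, time $(Kn^2d^4)^{1-o(1)}$ is necessary.
In particular, one time-bounded reachability probability on $q$ qubits then needs
time $16^{q-o(q)}$.
The hard models are sparse and obey an explicit bound on their rates, and on that
class the lower bound is attained.
For dense models, where several jumps may join two states, time-bounded
reachability is as hard as detecting a triangle in a graph with about $nd^2$
vertices.
Both results come from one construction, in which the integral over the switch
times cancels, up to a small error, all runs of a network except the closed ones.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

A quantum continuous-time Markov chain (quantum CTMC) couples $n$ classical
states to a $d$-dimensional quantum system that evolves under a Lindblad master
equation.
Xu, Mei, Guan, Deng and Yu~\cite{XMG+25} proved that continuous stochastic logic
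(CSL) is decidable on this model.
The central task is to find the probability of a multiphase until formula.
For $K$ phases their numerical procedure takes $K(nd)^6$ operations, up to
factors that depend on the accuracy.
They point out that it does not scale to many qubits.

The large exponent comes from vectorising the density operator and exponentiating
the resulting governing matrix.
This looks wasteful.
A sparse model is described by about $nd$ numbers, its state at any instant by
$nd^2$ numbers, and the answer is a single number.
One may therefore hope for a running time near $Knd^2$, or at least for an
expensive preprocessing of the model after which each phase is cheap.
We show that either improvement would give an exponentially faster
satisfiability algorithm for branching programs.
If there is no such algorithm, each phase costs essentially $(nd^2)^2$, which is
the time needed to write down a full matrix acting on the state.

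The proof has three ingredients.
First, the \textbf{coherences} between two halves of the Hilbert space behave like
the states of a classical chain with about $nd^2$ states, and diagonal
Hamiltonians give each of them its own frequency.
Second, a \textbf{deadline} compares frequencies.
Let a coherence rotate for a random time, pass quickly through a network, and
rotate again.
The integral over all switch times that meet the deadline is negligible unless
the two frequencies agree.
One probability thus tests, for $nd^2$ starting points at once, whether the
network leads back to where it began.
Third, \textbf{arithmetic progressions} let such a closed run carry twice as many
bits as its registers hold.
Altogether a qubit accounts for four Boolean variables.

\subsection{Related Work}

\para{Checking on classical and quantum CTMCs}
CSL goes back to Aziz \textit{et~al.}~\cite{ASS+96}.
Zhang \textit{et~al.}~\cite{ZJN+12} reduced multiphase until formulas to transient
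analysis of a product chain.
For quantum CTMCs, linear-time properties were decided in~\cite{XMG+21} and CSL
in~\cite{XMG+25}.
These works give algorithms.
We know of no published lower bound, conditional or not, on the degree of the
polynomial in the quantum case.

\para{Lower bounds for quantum simulation}
Childs and Li~\cite{ChL17} proved that simulating a black-box Lindbladian for time
$t$ takes $\Omega(t)$ quantum queries.
This does not cover explicitly given models.
Reductions from satisfiability give conditional bounds of about $2^q$ for problems
on $q$ qubits, such as computing an amplitude~\cite{HNS20} and quantum
satisfiability~\cite{HKL+26}.
They spend one qubit on each variable.
The base that we obtain for time-bounded reachability is $16$.

\para{Hardness assumptions}
Bounds of this kind have usually been derived from the strong exponential time
hypothesis.
Subexponential algorithms for CNF formulas of bounded width were announced in
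October 2026~\cite{Ope26,Cla26} (see also~\cite{Ring26}), and we do not use that
hypothesis.
Following Abboud \textit{et~al.}~\cite{AHV+16}, we start from branching programs,
which are far more general.

\para{Origin of the techniques}
Potechin and Shallit~\cite{PoS20} detect triangles with a unary automaton, in which
the length of the word forces a walk to end at the vertex where it began.
Our deadline has the same role.
Their clock needs a state for each starting point, whereas ours separates
$\Theta(d^2)$ starting points in dimension $d$ and works with random sojourn times.
The cancellation between unequal frequencies is familiar from the secular
approximation~\cite{Dav74}.
The use of progressions and a quadratic penalty in Lemma~\ref{lem:bp} adapts
Strassen's degeneration of the matrix multiplication tensor~\cite{Str87} and its
extension to longer cycles by Vrana and Christandl~\cite{VrC17}.
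We claim no novelty for that idea.

\para{Contribution}
All statements concern time-bounded formulas and algorithms that are polynomial in
the number of bits of accuracy.
Let $\omega$ be the exponent of matrix multiplication.
\begin{enumerate}
\item Under the branching-program hypothesis (Hypothesis~\ref{hyp}), time
$(Kn^2d^4)^{1-o(1)}$ is necessary.
This holds on a class of sparse models with bounded rates, on which the same time
is sufficient (Theorem~\ref{thm:sparse}).
\item Under the same hypothesis, one reachability probability needs time
$d^{4-o(1)}$ with few classical states, and quadratic time on sparse models with a
single qubit.
No polynomial preprocessing lowers the cost $n^2d^4$ of a phase by a polynomial
factor (Corollary~\ref{cor}).
\item Standard methods lower the bound of~\cite{XMG+25} to $K(nd^2)^{\omega+o(1)}$
once the governing matrix is assembled (Proposition~\ref{prop:upper}).
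For dense models with parallel jumps, a smaller exponent at $K=1$ would detect
triangles faster than matrix multiplication (Theorem~\ref{thm:dense}).
\end{enumerate}

\para{Organization}
Section~\ref{S2} fixes the model, the problem and the hypothesis.
Section~\ref{S3} builds a quantum CTMC that detects closed runs.
Section~\ref{S4} proves the upper and lower bounds, and Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

We write $[k]=\{0,\ldots,k-1\}$, $\imath$ for the imaginary unit, and $\|\cdot\|$
for the operator norm.
Logarithms are binary.

\subsection{Quantum CTMC and CSL}

The definitions are those of~\cite{XMG+25}, written blockwise.

\begin{defi}
A \emph{quantum CTMC} over $\mathbb{C}^d$ has a set $S$ of $n$ classical states
labelled with atomic propositions, a Hermitian $d\times d$ matrix $\HH_s$ for each
$s\in S$, and a finite list of \emph{jumps} $(s,s',\LL)$, where $s\ne s'$ and $\LL$
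is a nonzero $d\times d$ matrix.
Two jumps with the same $s$ and the same $s'$ are \emph{parallel}.
An \emph{instantaneous description} (ID) is a family $\rho=(\rho_s)_{s\in S}$ of
positive semi-definite matrices of total trace one.
\end{defi}

Put $\GG_s=\sum_{(s,s',\LL)}\LL^\dag\LL$, the sum being over the jumps that leave $s$.
The ID obeys
\begin{equation}\label{eq:master}
\rho_s'=-\imath[\HH_s,\rho_s]-\tfrac12\{\GG_s,\rho_s\}
+\sum_{(s',s,\LL)}\LL\rho_{s'}\LL^\dag .
\end{equation}
The matrix of this linear system is the \emph{governing matrix}.
A path is a right-continuous step function $\xi\colon[0,\infty)\to S$.
Let $\VV_s(\tau)=\exp(-\imath\HH_s\tau-\GG_s\tau/2)$.
Consider the paths that make exactly the jumps
$(s_0,s_1,\LL_1),\ldots,(s_{k-1},s_k,\LL_k)$ up to time $T$, after sojourn times
$\tau_0,\ldots,\tau_{k-1}$.
Their probability density in the sojourn times is
\begin{equation}\label{eq:density}
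\tr\big(\WW\rho_{s_0}(0)\WW^\dag\big),\qquad
\WW=\VV_{s_k}\Big(T-\sum_j\tau_j\Big)\LL_k\VV_{s_{k-1}}(\tau_{k-1})\cdots
\LL_1\VV_{s_0}(\tau_0).
\end{equation}
Summing and integrating~\eqref{eq:density} gives the cylinder probabilities
of~\cite{XMG+25}.

\begin{defi}
A state formula is a Boolean combination of atomic propositions.
A time-bounded \emph{multiphase until formula} is
\[
\phi=\Phi_0\ntl^{\I_1}\Phi_1\ntl^{\I_2}\cdots\ntl^{\I_K}\Phi_K ,
\]
where the $\Phi_k$ are state formulas and the intervals $\I_k=(a_k,b_k]$ have
rational endpoints with $b_{k-1}\le a_k<b_k<\infty$ and $b_0=0$.
A path $\xi$ satisfies $\phi$ if there are $t_k\in\I_k$ such that, with $t_0=0$,
$\Phi_{k-1}$ holds throughout $[t_{k-1},t_k)$ for $1\le k\le K$, and $\Phi_K$ holds
at $t_K$.
We write $\Pr(\phi)$ for the probability of the satisfying paths, and $|\phi|\ge K$
for the number of symbols of $\phi$.
\end{defi}

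\subsection{The Computational Problem}

An instance of \Prob\ consists of a quantum CTMC, an initial ID, a formula $\phi$
as above, and positive integers $R$ and $P$, subject to the following conventions.
\begin{itemize}
\item Matrices have entries in $\mathbb{Q}(\imath)$ and are given by lists of their
nonzero entries.
Labels that do not occur in $\phi$ are omitted.
\item $R\ge b_K\cdot\max_s(\|\HH_s\|+\|\GG_s\|)$, so $R$ bounds the rates times the
horizon.
\item $d$, $R$, the matrix entries and the interval endpoints have at most $P$ bits
each.
\end{itemize}
The task is to compute $\Pr(\phi)$ to within $2^{-P}$.
Bisection reduces it to $O(P)$ checks of CSL formulas $\mathcal{P}_{>c}(\phi)$,
which assert that $\Pr(\phi)>c$.
Hence our lower bounds also apply to model checking.

Let $\nnz(\LL)$ be the number of nonzero entries of $\LL$, and put
\[
E=nd+\sum_s\nnz(\HH_s)+\sum_{(s,s',\LL)}\nnz(\LL).
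\]
Time is measured on a random-access machine with logarithmic cost.
The notation $\tO$ hides factors polynomial in $P$ and in the logarithm of the
input length.

\subsection{Branching Programs}

A \emph{branching program} on $\nu$ Boolean variables is an acyclic directed graph
with a start node and two sinks, one accepting and one rejecting.
Every other node queries a variable and has one outgoing edge for each answer.
The program is \emph{satisfiable} if some assignment leads from the start node to
the accepting sink.

\begin{hyp}\label{hyp}
There is no $\epsilon>0$ such that satisfiability of branching programs with $\nu$
variables and at most $2^{\epsilon\nu}$ nodes can be decided in time
$O(2^{(1-\epsilon)\nu})$.
\end{hyp}

If the hypothesis failed, one fixed exponential saving would be available for
Boolean formulas of every polynomial size.
By Williams' theorem~\cite{Wil14}, a deterministic algorithm of this kind would
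show that $\mathsf{NEXP}$ is not contained in non-uniform $\mathsf{NC}^1$.
To our knowledge, the recent algorithms for bounded-width CNF formulas give no such
saving.
Our reductions are deterministic, so they cover randomised algorithms too if the
hypothesis is assumed for those.

\section{Detecting Closed Runs with a Quantum CTMC}\label{S3}

We first define a combinatorial object that a quantum CTMC can represent
compactly.
We then prove the estimate behind the deadline, and finally build the chain.

\begin{defi}
A \emph{network} of depth $\ell\ge1$, width $w$ and side $\bar d$ (a power of two),
with $h\ge0$ guard bits, consists of
\begin{itemize}
\item a set $U$ of \emph{nodes}, divided into layers $U_0,\ldots,U_\ell$, where the
nodes of $U_0$ and those of $U_\ell$ are both numbered by $[w]$;
\item a list of \emph{bundles} $(u,u',f,g)$, where $u'$ lies in the layer after
that of $u$, and $f,g$ are nonempty partial injections from $[\bar d]$ to itself;
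\item for each node a \emph{guard}, which is a possibly empty conjunction of
literals in the bits of $z\in\{0,1\}^h$.
\end{itemize}
The bundle $(u,u',f,g)$ leads from the \emph{configuration} $(u,i,j)$ to
$(u',f(i),g(j))$ whenever both values are defined.
A \emph{run} is a configuration in layer $0$ together with $\ell$ bundles that lead
from it to layer $\ell$.
A configuration $(u,i,j)$ in layer $0$ or $\ell$ has the \emph{address}
$1+i+\bar dj+\bar d^2u$.
A run is \emph{closed} if its first and last addresses are equal, and it
\emph{fits} $z$ if $z$ satisfies the guards of all its nodes.
The network is \emph{positive} if some closed run fits some $z$.
\end{defi}

Let $A=w\bar d^2$ be the number of addresses, let $Z=2^h$, and identify
$\{0,1\}^h$ with $[Z]$.
Let $\Delta\ge2$ bound the number of bundles that leave a node.
Two bundles are parallel if they join the same two nodes.

\begin{exa}\label{ex:graph}
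Take a simple graph on the vertex set $[w]\times[\bar d]\times[\bar d]$.
Form a network of depth $3$ with no guard bits and with $w$ nodes in each layer.
For each ordered pair of adjacent vertices $(u,i,j)$, $(u',i',j')$ and each two
consecutive layers, add the bundle $(u,u',\{i\mapsto i'\},\{j\mapsto j'\})$.
The runs are the walks of length three, so the network is positive exactly when the
graph has a triangle.
For instance, the first-generation Apollonian network used in~\cite{XMG+25} is the
complete graph on four vertices.
It needs only $w=1$ and $\bar d=2$, and $24$ of its $108$ runs are closed. \qed
\end{exa}

The next lemma says that a deadline responds to equal frequencies much more
strongly than to well-separated ones.

\begin{lem}\label{lem:deadline}
Let $m\ge2$ and $0<\lambda\le1$.
Let $\tau,\sigma_1,\sigma_2,\delta$ be independent random variables, where $\tau$
is exponential with rate $\lambda$, each $\sigma_i$ is a sum of $m$ independent
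exponential variables with rate $1$, and $\delta\ge0$.
For real $\mu,\mu'$ put
\[
J(\mu,\mu')=\Ex\big[\mathbf 1\{\tau+\sigma_1+\sigma_2+\delta\le1\}\,
\e^{\imath(\mu\sigma_1+\mu'\sigma_2)}\big].
\]
\begin{enumerate}
\item If $\mu\ne\mu'$, then $|J(\mu,\mu')|\le2\lambda|\mu-\mu'|^{-m}$.
\item If $\mu\ge40(2m+1)^3$, $\cos\mu\ge\frac9{10}$ and
$\mu\,\Ex[\delta]\le\frac1{40}$, then
\[
-\re J(\mu,\mu)\ge\frac{\lambda}{5\mu^2(2m-1)!}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $F(t)=\Ex[\mathbf 1\{\tau+\sigma_1+\sigma_2\le t\}\,
\e^{\imath(\mu\sigma_1+\mu'\sigma_2)}]$.
This function is bounded and continuous, it vanishes for $t\le0$, and
$J(\mu,\mu')=\Ex[F(1-\delta)]$.

(1) The Laplace transform of $F$ is
\[
\hat F(\zeta)=\frac{\lambda}{\zeta(\zeta+\lambda)}\cdot
\frac1{(\zeta+1-\imath\mu)^m(\zeta+1-\imath\mu')^m}.
\]
Let $\zeta=1+\imath y$.
Both $|\zeta+1-\imath\mu|$ and $|\zeta+1-\imath\mu'|$ are at least $2$, and one of
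them is at least $|\mu-\mu'|/2$.
Hence $|\hat F(\zeta)|\le\lambda|\mu-\mu'|^{-m}/(1+y^2)$.
For $t\le1$ the inversion formula gives
\[
|F(t)|\le\frac{\e^t}{2\pi}\int_{-\infty}^\infty|\hat F(1+\imath y)|\,dy
\le\frac{\e}{2}\,\lambda|\mu-\mu'|^{-m}.
\]

(2) The sum $\sigma_1+\sigma_2$ has density $\sigma^{2m-1}\e^{-\sigma}/(2m-1)!$.
So for $0\le t\le1$,
\[
(2m-1)!\,F(t)=\int_0^t k(\sigma)\e^{\imath\mu\sigma}\,d\sigma,\qquad
k(\sigma)=\big(1-\e^{-\lambda(t-\sigma)}\big)\,\sigma^{2m-1}\,\e^{-\sigma}.
\]
We have $k(0)=k'(0)=k''(0)=k(t)=0$ and $k'(t)=-\lambda t^{2m-1}\e^{-t}$.
On $[0,t]$ and for $j\ge0$, the $j$th derivatives of the three factors of $k$ are
bounded by $\lambda$, $(2m-1)^j$ and $1$.
Leibniz's rule gives $|k^{(j)}|\le\lambda(2m+1)^j$.
Three integrations by parts now yield
\[
\Big|(2m-1)!\,F(t)-\frac{k'(t)\e^{\imath\mu t}}{\mu^2}\Big|
\le\frac{|k''(t)|+\int_0^t|k'''|}{\mu^3}
\le\frac{2\lambda(2m+1)^3}{\mu^3}\le\frac{\lambda}{20\mu^2}.
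\]
Put $F_0(t)=t^{2m-1}\e^{(\imath\mu-1)t}$ for $0\le t\le1$, and $F_0(t)=0$ for
$t<0$.
We have shown that $-\mu^2(2m-1)!\,F(t)/\lambda$ is within $\frac1{20}$ of $F_0(t)$
for all $t\le1$.
The function $F_0$ is Lipschitz on $(-\infty,1]$ with constant $2m+\mu\le2\mu$.
Therefore $\Ex[F_0(1-\delta)]$ is within $2\mu\Ex[\delta]\le\frac1{20}$ of
$F_0(1)$.
Since $\re F_0(1)=\e^{-1}\cos\mu>\frac3{10}$, the claim follows.
\end{proof}

\begin{prop}\label{prop:chain}
Given a network, put $\ell'=\ell+3+2\log\bar d$ and $Y=AZ\Delta^\ell$.
Let $m$ and $\Omega$ be integers with
\begin{equation}\label{eq:adm}
m\ge24,\qquad \Omega\ge7(2m+1)^3,\qquad \Omega^m\ge Y^{16}.
\end{equation}
One can construct two instances of \Prob, differing only in the initial ID, whose
answers tell whether the network is positive.
They satisfy
\begin{gather*}
d=2\bar d,\qquad n=|U|+2mw+4\log\bar d+5,\qquad K=2Z-1,\qquad |\phi|=O(Z(h+1)),\\
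E=O(\Delta nd),\qquad R=O(ZA\Omega\Delta\ell'),\qquad P=O(m\log\Omega).
\end{gather*}
They have parallel jumps only if the network has parallel bundles.
\end{prop}

\begin{proof}
\emph{The chain.}
Write $\mathbb{C}^d=\mathbb{C}^{\bar d}\oplus\mathbb{C}^{\bar d}$, with basis
vectors $|1,i\rangle$ and $|2,j\rangle$ for $i,j\in[\bar d]$.
For a partial injection $f$ let $\FF_f=\sum_i|f(i)\rangle\langle i|$, summed over
the domain of $f$.
Choose a rational $\theta$ of $O(\log(A\Omega))$ bits with
$|\theta-2\pi\Omega|\le1/(4A)$.
Then $6\Omega\le\theta\le7\Omega$, and $\cos(\theta x)\ge\frac9{10}$ for every
address $x$.
Let $\Gamma$ be the least perfect square with $\Gamma\ge280\,\Omega A\ell'$.

The classical states are the nodes, together with
\begin{itemize}
\item four states $\st{idle}$, $\st{read}$, $\st{goal}$ and $\st{fail}$;
\item states $\st{in}_{u,k}$ and $\st{out}_{u,k}$ for $u\in[w]$ and $1\le k\le m$;
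\item \emph{collector} states, namely $\st c_0$ at level $0$, and
$\st c_{k,0},\st c_{k,1}$ at each level $1\le k\le2\log\bar d$.
\end{itemize}
The states $\st{in}_{u,k}$ and $\st{out}_{u,k}$ have the Hamiltonian
\begin{equation}\label{eq:ham}
-\theta\sum_i(1+i+\bar d^2u)\,|1,i\rangle\langle1,i|
+\theta\sum_j\bar dj\,|2,j\rangle\langle2,j| .
\end{equation}
All other Hamiltonians are zero.
In time $t$, \eqref{eq:ham} multiplies the coherence $|1,i\rangle\langle2,j|$ by
$\e^{\imath\theta xt}$, where $x$ is the address of $(u,i,j)$.
The jumps are as follows.
\begin{enumerate}
\item From $\st{idle}$ to each $\st{in}_{u,1}$, with operator $\id/(wZ)$.
The total rate is $\lambda=1/(wZ^2)$.
\item Along $\st{in}_{u,1}\to\cdots\to\st{in}_{u,m}\to u$ for $u\in U_0$, with
operator $\id$.
\item From $u$ to $u'$ for each bundle $(u,u',f,g)$, with operator
$\sqrt\Gamma(\FF_f\oplus\FF_g)$.
\item From $u\in U_\ell$ to $\st{out}_{u,1}$, with operator $\sqrt\Gamma\,\id$.
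\item Along $\st{out}_{u,1}\to\cdots\to\st{out}_{u,m}\to\st c_0$, with operator
$\id$.
\item From each collector of level $k-1$ to $\st c_{k,b}$, with operator
$\sqrt\Gamma(\FF_f\oplus\FF_g)$.
Here the pair $(f,g)$ requires the $k$th of the $2\log\bar d$ bits of $(i,j)$ to
equal $b$, and resets that bit to $0$.
One of $f,g$ is the identity.
\item From each collector of the last level to $\st{read}$, with operator
$\sqrt\Gamma\,\id$.
\item From $\st{read}$ to $\st{goal}$ with operator $\sqrt\Gamma\,\Pi_+$, and to
$\st{fail}$ with operator $\sqrt\Gamma\,\Pi_-$, where
$\Pi_\pm=\frac12\left(\begin{smallmatrix}\id&\pm\id\\\pm\id&\id\end{smallmatrix}\right)$.
\end{enumerate}
Every $\GG_s$ is diagonal and has norm at most $\Delta\Gamma$.
The two initial IDs are concentrated on $\st{idle}$.
There they equal $\rho_\pm=|\psi_\pm\rangle\langle\psi_\pm|$, where
$|\psi_\pm\rangle=d^{-1/2}\sum_i(|1,i\rangle\pm|2,i\rangle)$.
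All matrix entries are rational.
We write $\Pr_\pm$ for the two path measures.

\smallskip
\emph{The formula.}
Label $\st{idle}$ and $\st{goal}$ with their names, and each node with the literals
of its guard.
Let $\Psi=\st{idle}\vee\st{goal}$.
Let $\Theta_z$ say that the state carries none of the $h$ literals that $z$
falsifies.
Thus a node satisfies $\Theta_z$ exactly when $z$ satisfies its guard, and all other
states satisfy every $\Theta_z$.
Take
\[
\phi=\Theta_0\ntl^{(\frac12,1]}\Psi\ntl^{(2,\frac52]}\Theta_1\ntl^{(\frac52,3]}\Psi
\cdots\Theta_{Z-1}\ntl^{(2Z-\frac32,\,2Z-1]}\st{goal}.
\]
In general the phase $\Theta_z$ begins in $(2z,2z+\frac12]$ if $z\ge1$, and ends in
$(2z+\frac12,2z+1]$.

A satisfying path must reach $\st{goal}$.
Suppose that a path leaves $\st{idle}$ at time $\tau$ and enters $\st{goal}$ at time
$\tau'$.
Up to a null set, it satisfies $\phi$ if and only if
\begin{equation}\label{eq:sat}
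\text{for some }z\in[Z]:\quad 2z<\tau,\quad\tau'\le2z+1,\quad
\text{and all nodes on the path satisfy }\Theta_z .
\end{equation}
Indeed, $\Psi$ fails throughout $[\tau,\tau')$.
On a satisfying path this interval therefore lies within a single phase $\Theta_z$,
which gives~\eqref{eq:sat}.
Conversely, given~\eqref{eq:sat}, let phase $\Theta_z$ begin no later than $\tau$,
and put every other switch time at the right endpoint of its interval.

\smallskip
\emph{The difference of the two probabilities.}
We have
\[
\rho_+-\rho_-=\frac1{\bar d}\sum_{i,j}
\big(|1,i\rangle\langle2,j|+|2,j\rangle\langle1,i|\big).
\]
Fix a sequence of jumps from $\st{idle}$ to $\st{goal}$ and its sojourn times, and
let $t$ be the sojourn time in $\st{read}$.
The operator in~\eqref{eq:density} is
$\sqrt\Gamma\,\e^{-\Gamma t/2}\,\Pi_+(\WW_1\oplus\WW_2)$, where $\WW_1$ and $\WW_2$
are products of diagonal matrices and matrices $\FF_f$.
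So the term $(i,j)$ contributes the density
\[
\frac1{\bar d}\,\Gamma\e^{-\Gamma t}\;\re\langle j|\WW_2^\dag\WW_1|i\rangle .
\]
This vanishes unless $i$ and $j$ pass through all the partial injections.
In that case the jumps of type~(3) form a run $\run$ starting from $(u,i,j)$, the
jumps of type~(6) are determined by $\run$, and both indices end at $0$.
Each run arises exactly once in this way.

For such a run, the density is the real part of a product of $1/\bar d$ and the
following factors, one for each state visited before $\st{goal}$.
In each factor, $t$ denotes the sojourn time in that state.
\begin{itemize}
\item The state $\st{idle}$ gives $w^{-1}\lambda\e^{-\lambda t}$.
\item Each $\st{in}$ state gives $\e^{-t}\e^{\imath\theta xt}$, and each $\st{out}$
state gives $\e^{-t}\e^{\imath\theta yt}$.
Here $x=x(\run)$ and $y=y(\run)$ are the first and last addresses of $\run$.
\item Each of the remaining $\ell'$ states $s$ gives
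$\Gamma\e^{-\gamma t}=(\Gamma/\gamma)\cdot\gamma\e^{-\gamma t}$.
Here $\gamma$ is the mean of the two diagonal entries of $\GG_s$ at the current
indices.
\end{itemize}
In the last item $\gamma\ge\Gamma$: we have $\GG_{\st{read}}=\Gamma\id$, and
elsewhere the jump taken is defined at both indices.
Moreover $\gamma\le\Delta\Gamma$ at the first $\ell$ nodes, $\gamma\le2\Gamma$ at
the first $2\log\bar d$ collectors, and $\gamma=\Gamma$ at the other three states.
Hence the product $\wt(\run)$ of the ratios $\Gamma/\gamma$ satisfies
\[
1/Y\le\Delta^{-\ell}\bar d^{-2}\le\wt(\run)\le1 .
\]

Let $J_\run$ be the function of Lemma~\ref{lem:deadline} in which $\delta$ is the sum
of $\ell'$ independent exponential variables with these rates $\gamma$.
Then $\Ex[\delta]\le\ell'/\Gamma$.
The events in~\eqref{eq:sat} for different $z$ are disjoint, and shifting $\tau$ by
$2z$ multiplies its density by $\e^{-2\lambda z}$.
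Integrating over the sojourn times gives
\begin{equation}\label{eq:diff}
w\bar d\,\big({\Pr}_-(\phi)-{\Pr}_+(\phi)\big)
=-\sum_{\run}\ \sum_{z:\ \run\text{ fits }z}
\wt(\run)\,\e^{-2\lambda z}\,\re J_\run\big(\theta x(\run),\theta y(\run)\big).
\end{equation}

\smallskip
\emph{The gap.}
Put $\Xi=\lambda/\big(500\,Y^3\Omega^2(2m-1)!\big)$.
For a closed run, $\mu=\theta x$ lies between $6\Omega$ and $7\Omega A$.
By~\eqref{eq:adm} and the choice of $\theta$ and $\Gamma$,
Lemma~\ref{lem:deadline}(2) applies.
Since $2\lambda z\le\frac12$ and $A\le Y$, each pair $(\run,z)$ in~\eqref{eq:diff}
with $\run$ closed contributes at least
\[
\frac1Y\cdot\e^{-1/2}\cdot\frac{\lambda}{245\,\Omega^2A^2(2m-1)!}\ge\Xi .
\]
There are at most $Y$ pairs $(\run,z)$ in all.
By Lemma~\ref{lem:deadline}(1), those with $\run$ not closed contribute at most
$2\lambda Y(6\Omega)^{-m}$ in absolute value.
By~\eqref{eq:adm},
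\[
4000\le6^m,\qquad Y^4\le\Omega^{m/4},\qquad\Omega^2\le\Omega^{m/12},\qquad
(2m-1)!\le(2m)^{2m}\le\Omega^{2m/3}.
\]
The product of these four inequalities gives $2\lambda Y(6\Omega)^{-m}\le\Xi/4$.
Thus~\eqref{eq:diff} is at least $3\Xi/4$ if the network is positive, and at most
$\Xi/4$ otherwise.
It suffices to know both probabilities to within $\Xi/(10w\bar d)$.
So we may take $P=O(m\log\Omega)$, which also bounds the bit lengths.
The bound on $R$ follows from $b_K<2Z$, $\|\HH_s\|\le7\Omega A$ and
$\|\GG_s\|\le\Delta\Gamma$.
The other parameters can be read off the construction.
\end{proof}

\begin{exa}
For the four-vertex graph of Example~\ref{ex:graph} the chain has two qubits, and
the Hamiltonian~\eqref{eq:ham} is $\theta\cdot\mathrm{diag}(-1,-2,0,2)$.
The four vertices are the four entries of the upper right block of the density
matrix.
They rotate with frequencies $\theta,2\theta,3\theta,4\theta$.
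As always when $h=0$, the formula is $\mathrm{true}\ntl^{(\frac12,1]}\st{goal}$.
Because $\st{goal}$ is absorbing, it says that $\st{goal}$ is reached by time $1$.
We call it the \emph{reachability formula}.
Each of the $24$ closed runs adds at least $\Xi$ to~\eqref{eq:diff}, and the other
$84$ runs together change it by at most $\Xi/4$. \qed
\end{exa}

\para{Complexity}
Apart from copying the network, the construction writes $O(nd+d^2+|\phi|)$ numbers
and symbols, and it needs $O(\log(A\Omega))$ digits of $\pi$.
Its running time is linear in the length of its output, up to the factors hidden
by $\tO$.

\section{The Cost of Checking Continuous Stochastic Logic}\label{S4}

We start with the upper bounds against which the lower bounds are measured.
They combine a product construction in the style of~\cite{ZJN+12} with standard ways
to exponentiate a matrix~\cite{MVL03}.

\begin{prop}\label{prop:upper}
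After the state formulas have been evaluated, which takes time $\tO(n|\phi|)$,
\Prob\ can be solved within either of the bounds
\[
\text{\textup{(a)}}\quad
\tO\Big(K(nd^2)^{\omega+o(1)}+\sum_{(s,s',\LL)}\nnz(\LL)^2\Big),
\qquad\qquad
\text{\textup{(b)}}\quad\tO\big((K+R)Ed\big).
\]
Without parallel jumps, the sum in \textup{(a)} is at most $n^2d^4$.
\end{prop}

\begin{proof}
Choose each switch time $t_k$ with $k<K$ as late as possible.
By right-continuity, a path satisfies $\phi$ if and only if the following hold.
\begin{itemize}
\item For every $k$, $\Phi_{k-1}$ holds on $[b_{k-1},a_k]$.
\item For every $k<K$, $\Phi_k$ holds on $[t,b_k]$, where $t$ is the first time in
$[a_k,b_k]$ at which $\Phi_{k-1}$ fails, or $t=b_k$ if there is none.
\item For some $t\in[a_K,b_K]$, $\Phi_K$ holds at $t$ and $\Phi_{K-1}$ holds on
$[a_K,t)$.
\end{itemize}
Each condition concerns one of $2K$ time segments and can be monitored with one
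flag.
The flag records that $\Phi_{k-1}$ has failed or, in the last segment, that $\Phi_K$
has been seen.
On each segment we therefore use~\eqref{eq:master} on the state set
$S\times\{0,1\}$, with $\HH_s$ and $\GG_s$ unchanged.
Each term $\LL\rho\LL^\dag$ is sent to the appropriate copy of its target, or is
dropped if the jump violates the condition.
At the ends of the segments, components are dropped or moved between copies.
By~\eqref{eq:density}, $\Pr(\phi)$ is the total trace at the end.

All these maps are completely positive and do not increase the trace.
So they are contractions for the sum of the trace norms of the components, and
errors made in successive maps add up.
In the same norm, the governing matrix $\M$ of a segment has norm at most $2R/b_K$.
Its dimension is $2nd^2$.
We compute in fixed point with $P'$ bits, where $P'$ is a sufficiently large
constant times $P+\log(KE)$.
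When $t\M$ has norm at most $1$, the Taylor polynomial of degree $P'$ approximates
$\exp(t\M)$ to within $2^{-P'}$.

For (a), assembling~\eqref{eq:master} takes $O(n^2d^4+\sum\nnz(\LL)^2)$ operations.
For a segment of length $t$, let $j=\lceil\log(2R)\rceil$, evaluate the Taylor
polynomial at $t\M/2^j$, and square $j$ times.
Apart from rounding, each squaring at most triples the error, and $3^j=2^{O(P)}$.
So a segment costs $O(P')$ matrix products.

For (b), cut the segments into at most $2K+2R$ steps of length at most $b_K/(2R)$.
Each step takes $P'$ applications of $\M$ to the current family of matrices.
One application costs $O(Ed)$ operations if $\GG_s\rho_s$ is computed as
$\sum\LL^\dag(\LL\rho_s)$, and likewise $\rho_s\GG_s$.
\end{proof}

Triangles in a graph with $D$ vertices can be detected in time
$D^{\omega+o(1)}$~\cite{ItR78}, and we know of no smaller exponent.
Any improvement of the exponent in~(a) would give one.

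\begin{thm}\label{thm:dense}
Let $w\ge1$, let $\bar d$ be a power of two, and let $D=w\bar d^2\ge3$.
Triangle detection on $D$ vertices reduces in time $\tO(D^2)$ to two instances of
\Prob\ with the reachability formula and with
\[
d=2\bar d,\qquad n=O(w+\log d),\qquad P=O(\log D),\qquad
\sum\nnz(\LL)^2=\tO(D^2).
\]
The instances may have parallel jumps if $d>2$.
Hence an algorithm with time $\tO((nd^2)^c)$ on such instances, where $c\ge2$,
detects triangles in time $\tO(D^c)$.
This holds even if the algorithm works only for $d=2$, or only for $n=O(\log d)$.
\end{thm}

\begin{proof}
The network of Example~\ref{ex:graph} has $\ell=3$, $Z=1$ and $A=D$, and we may take
$\Delta=D^2$.
So $Y=D^7$, and~\eqref{eq:adm} holds with $m=24$ and $\Omega=\max(7\cdot49^3,Y)$.
Apply Proposition~\ref{prop:chain}.
Each of the at most $3D^2$ bundles gives a jump with two nonzero entries.
The other $O(n)$ jumps have at most $2d$ nonzero entries each.
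For the last sentence, take $\bar d=1$, or take $w=1$ and pad the graph with
isolated vertices.
\end{proof}

The instances of Theorem~\ref{thm:dense} are themselves as large as the governing
matrix.
We now turn to sparse models, which have only about $nd$ nonzero entries.

\begin{defi}
A \emph{shape} is a triple $(\alpha,\beta,\kappa)$ of nonnegative rationals with
$2\alpha+4\beta+\kappa=1$ and $\kappa<1$.
An instance has this shape at \emph{scale} $X$ with \emph{slack} $\eta>0$ if it has
no parallel jumps and
\begin{gather*}
n\le X^{\alpha+\eta},\qquad d\le X^{\beta+\eta},\qquad|\phi|\le X^{\kappa+\eta},\\
E\le X^{\alpha+\beta+\eta},\qquad R\le X^{\kappa+\alpha+2\beta+\eta},\qquad
P\le X^\eta .
\end{gather*}
\end{defi}

Up to the slack, the scale stands for $Kn^2d^4$, the bound on $E$ for $nd$, and the
bound on $R$ for $Knd^2$.
The shape says how the scale is divided among the classical states, the quantum
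system and the formula.

\begin{lem}\label{lem:bp}
Fix a shape and an integer $r\ge4$ such that $2\alpha r$, $2\beta r$ and $\kappa r$
are integers.
Let $\nu$ be a positive multiple of $2r$, and put $X=2^\nu$ and $B=X^{1/(2r)}$.
From a branching program with $\nu$ variables and $M\le B^{1/r}$ nodes one can
construct a network without parallel bundles that is positive if and only if the
program is satisfiable.
With constants depending on $r$, it has
\begin{gather*}
w=O(X^\alpha B),\qquad\bar d=O(X^\beta B),\qquad A=O(X^{\alpha+2\beta}B),\qquad
Z=X^\kappa,\\
\Delta=B^2,\qquad r<\ell=O(M),\qquad|U|=O(wB^5).
\end{gather*}
If $\beta=0$, then $\bar d=1$.
The construction takes time $|U|\Delta(\bar d+M)\cdot\poly(\nu)$.
\end{lem}

\begin{proof}
Divide the variables into $r$ equal blocks, and view the value of a block as a pair
$(a,c)\in[B]^2$.
Let the variables of $\kappa r$ of the blocks be the guard bits $z$.
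Give each other block a \emph{register} with values in $[Q]$, where $Q$ is the power
of two with $(M+1)B\le Q<2(M+1)B$.
Of these registers, $2\alpha r$ are stored in the node, $2\beta r$ are the base-$Q$
digits of the index $i$, and $2\beta r$ are the digits of $j$.
Thus $w=Q^{2\alpha r}$ and $\bar d=Q^{2\beta r}$.
The bounds on $w$, $\bar d$ and $A$ follow from $(Q/B)^r\le(4M)^r\le4^rB$.

The network executes the following nondeterministic procedure.
It begins with arbitrary register contents, a pointer $v$ to the start node of the
program, and a counter $C=0$.
\begin{enumerate}
\item For $t=0,\ldots,M-1$, sweep through the blocks.
At each block, guess $(a,c)\in[B]^2$.
\begin{itemize}
\item If the block has a register, require it to hold $a+tc$, overwrite it with
$a+(t+1)c$, and add $c^2$ to $C$.
\item Otherwise, impose the guard that this block of $z$ equals $(a,c)$.
\end{itemize}
Then advance $v$ for as long as it queries variables of this block, answering
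according to $(a,c)$.
\item For each block with a register, guess $(a,c)\in[B]^2$.
Require the register to hold $a+Mc$, overwrite it with $a$, and subtract $Mc^2$
from $C$.
\item Require that $v$ is the accepting sink and that $C=0$.
\end{enumerate}
Each guess leads to a new layer, and step~(3) leads to the last layer.
A node in the first or last layer is just a content of the registers stored in the
node.
A node in an inner layer also records $v$, the counter (with $|C|\le MrB^2$) and the
latest guess, and it carries the guard imposed by that guess.
There is one bundle for each guess that is consistent with the node and keeps the
counter in range.
Testing and overwriting a digit of $i$ or $j$ is a partial injection, and an index
that is not touched is mapped identically.
Different guesses have different targets, so no bundles are parallel.
There are $O(M)$ layers with $O(wM^2B^4)$ nodes each, so $|U|=O(wB^5)$.

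Given a satisfying assignment, start each register at the value $a$ of its block and
always guess the true value of the block.
Every sweep advances $v$ until it reaches a sink, so $M$ sweeps suffice.
The resulting run is closed and fits the part $z$ of the assignment.

Conversely, take a closed run that fits some $z$.
Fix a register.
Let $(a_t,c_t)$ be its guesses in step~(1), and let $(a,c)$ be its guess in
step~(2).
The register grows by $c_t$ in sweep $t$ and falls by $Mc$ at the end.
Since the run is closed, $\sum_tc_t=Mc$.
So this register contributes
\[
\sum_{t}c_t^2-Mc^2=\sum_t(c_t-c)^2\ge0
\]
to the counter.
The counter ends at $0$, so $c_t=c$ for every $t$ and every register.
Before sweep $t$ the register then holds $a_0+tc$, and the test gives $a_t=a_0$.
The guesses for the other blocks agree with $z$.
Thus all sweeps read the same assignment, and by step~(3) the program accepts it.
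\end{proof}

\begin{thm}\label{thm:sparse}
Fix a shape $(\alpha,\beta,\kappa)$ and a slack $\eta>0$, and consider the instances
of \Prob\ with this shape and slack at scale $X$.
\begin{enumerate}
\item They can be solved in time $X^{1+O(\eta)}$, with an absolute constant in the
exponent.
\item Under Hypothesis~\ref{hyp}, they cannot be solved in time $O(X^{1-\epsilon})$
for any $\epsilon>0$.
This remains true if we require $d=2$ when $\beta=0$, and the reachability formula
when $\kappa=0$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Apply Proposition~\ref{prop:upper}(b).
We have $(K+R)Ed\le2X^{\kappa+2\alpha+4\beta+3\eta}=2X^{1+3\eta}$ and
$n|\phi|\le X^{1+2\eta}$.
The hidden factors are $X^{O(\eta)}$.

(2) Suppose that time $O(X^{1-\epsilon})$ is possible.
Fix a large $r\ge5/\eta$ as in Lemma~\ref{lem:bp}.
Take a branching program with $\nu$ variables and $M\le2^{\nu/(2r^2)}$ nodes, where
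$\nu$ is large.
After adding fewer than $2r$ unused variables, which changes $2^\nu$ by a constant
factor, we may apply that lemma.
Its network satisfies
\[
Y=AZ\Delta^\ell=O(XB)\cdot B^{2\ell}\le B^{2r+2+2\ell}\le B^{4\ell}.
\]
Take $m=64\ell$ and $\Omega=B$.
Then $\Omega^m\ge Y^{16}$.
Also $(2m+1)^3=O(B^{3/r})=o(B)$, so~\eqref{eq:adm} holds.
Proposition~\ref{prop:chain} gives two instances without parallel jumps and with
\begin{gather*}
n=O(X^\alpha B^6),\qquad d=O(X^\beta B),\qquad|\phi|=O(X^\kappa B),\\
E=O(X^{\alpha+\beta}B^9),\qquad R=O(X^{\kappa+\alpha+2\beta}B^5),\qquad P=O(M\nu).
\end{gather*}
Since $B^{10}=X^{5/r}\le X^\eta$, they have the required shape and slack at scale
$X=2^\nu$.
If $\beta=0$ then $d=2$, and if $\kappa=0$ then $h=0$.

The two constructions take time $X^{\max(\alpha+2\beta,\kappa)+O(1/r)}$, with an
absolute constant in the exponent.
We have $\alpha+2\beta\le\frac12$ and $\kappa<1$.
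So for large $r$ this time is $O(X^{1-\epsilon'})$ with $\epsilon'>0$.
Two calls of the assumed algorithm then decide satisfiability.
This contradicts Hypothesis~\ref{hyp} with the constant
$\min(\epsilon,\epsilon',1/(2r^2))$.
\end{proof}

\begin{cor}\label{cor}
Assume Hypothesis~\ref{hyp} and let $0<\epsilon<1$.
Even on models without parallel jumps, \Prob\ cannot be solved in any of the
following times:
\begin{enumerate}
\item $d^{4-\epsilon}\cdot\poly(n,P)$ for the reachability formula.
In particular, time $(16-\epsilon)^q\cdot\poly(n,P)$ is impossible on $q$ qubits;
\item $E^{2-\epsilon}\cdot\poly(P)$ for the reachability formula and $d=2$;
\item $\big(\poly(n,d)+|\phi|\,(n^2d^4)^{1-\epsilon}\big)\cdot\poly(P)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1) use the shape $(0,\frac14,0)$, noting that $d$ is a power of two in our
instances.
For (2) use $(\frac12,0,0)$.
For (3), bound the first term by $O((nd)^k)$ with an integer $k\ge1$, and take
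$\alpha=\beta=1/(6k)$ and $\kappa=1-1/k$.
The two terms are then $X^{1/3+O(\eta)}$ and $X^{1-\epsilon/k+O(\eta)}$.
In each case a small enough slack contradicts Theorem~\ref{thm:sparse}(2).
\end{proof}

\para{Complexity}
The hardness does not come from long numbers.
The reduction uses $P=O(M\nu)$ bits, which is polylogarithmic in the scale for
programs of polynomial size.
Suppose that an algorithm achieves time $O(X^{1-\epsilon})$, with a fixed
$\epsilon>0$, merely whenever $P$ is polylogarithmic in $X$.
It would still give a fixed exponential saving for branching programs of every
polynomial size.

\section{Concluding Remarks}\label{S5}

We compared the bound $K(nd)^6$ of~\cite{XMG+25} with what is achievable.
For time-bounded formulas on models without parallel jumps, it can be lowered to
$K(nd^2)^{\omega+o(1)}$.
Under Hypothesis~\ref{hyp}, it cannot be lowered to $K(nd^2)^{2-\epsilon}$.
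The two exponents meet if $\omega=2$.
On sparse models whose rates times horizon are at most about $Knd^2$, the exponent
$2$ is attained whatever the value of $\omega$.

The lower bounds are conditional, and they concern high accuracy.
They say nothing about estimating a probability to within a constant.
The construction also needs at least one qubit and a finite deadline, so classical
chains and untimed until formulas are not covered.
The main question left open concerns sparse models whose rates are much larger than
those allowed in Theorem~\ref{thm:sparse}.
For these, our bounds place the exponent of $nd^2$ only between $2$ and $\omega$.

\end{document}
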